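# ONLY QUANTILES HAVE EXACT DISTRIBUTION-FREE, NONRANDOMIZED, SYMMETRIC CONFIDENCE LIMITS AT EVERY SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

Call a one-sided confidence limit exact if it is a nonrandomized, permutation-symmetric function of a random sample, and has constant coverage in $(0,1)$ over a class of distributions that is dense in total variation among those with a density. The finite normal mixtures form such a class. Sign-test limits for quantiles are exact, and we prove the converse. A real parameter with exact limits at infinitely many prime sample sizes, and in particular one with exact limits at all large sample sizes, is a fixed quantile of a fixed function of one observation. Its only exact limits are sign-test limits. No continuity or invariance is assumed. We also show that, for a univariate quantile, no symmetric nonrandomized interval has smaller worst-case coverage error over such a class than the best sign-test interval. The proofs combine Ramsey's theorem with reduction modulo the sample size.

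*AMS subject classifications.* Primary 62G15; secondary 62G30, 05D10.

*Key words and phrases.* Confidence limit, coverage error, distribution-free, median unbiasedness, quantile, Ramsey's theorem, sign test.

**1. Introduction.** Sign-test confidence limits for a quantile go back to Thompson (1936). Their coverage probability is the same for every continuous distribution, but only finitely many levels are available at each sample size $n$. Chen and Hall (1993) gave up the first property to remove the second. By smoothing empirical likelihood they obtained, at any nominal level and each fixed, sufficiently smooth distribution, coverage error $O(n^{-1})$, or $O(n^{-2})$ after Bartlett correction. Interpolation of order statistics [Beran and Hall (1993), Goldman and Kaplan (2017)] and the smoothed bootstrap [Ho and Lee (2005)] make the same exchange.

Two questions lie behind this work. Is the exchange forced, or could a better method be exact at new levels? And which other parameters have exact limits, so that for them coverage error could be avoided altogether?

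We answer both questions for one-sided limits that are nonrandomized and do not depend on the order of the observations. Coverage is required to be constant over a class of distributions that is dense in total variation, such as the finite normal mixtures. First, at any single sample size, an exact limit for a quantile must be an order statistic. Second, and this is our main result, *a parameter with exact limits at infinitely many prime sample sizes must be a quantile of some function $g(X)$ of one observation.* The sample space, the parameter and the levels are arbitrary.

It follows that the sign test is the only method of this kind that is exact at all sample sizes. There is none for a mean, a variance, an interquartile range, a correlation or a regression slope. No parameter at all has exact 95% limits, in this sense, for all large $n$.

Section 2 defines exact limits and treats quantiles. Section 3 gives the characterization and its consequences. Section 4 finds the least possible worst-case coverage error of intervals for a quantile. Section 5 explains the role of primes through an example. Proofs are in Section 6.

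The closest earlier result we know is that of Robbins (1944): a continuous symmetric statistic $L$, for which the whole distribution of $F(L)$ is free of $F$, is an order statistic. That hypothesis concerns all quantiles at once. Our first result needs only one quantile and one level, and our second does not prescribe the parameter. Birnbaum and Rubin (1954) and Bell (1960) studied the structure of distribution-free goodness-of-fit statistics. Bahadur and Savage (1956) showed that there are no useful confidence limits for an unrestricted mean. Their obstruction comes from the tails, whereas ours applies also to bounded data and to robust parameters. Randomization yields every level for a quantile [Zieliński and Zieliński (2005)], and the need for it is often remarked on; see, for example, Paul and Kuchibhotla (2024). Frey and Zhang (2017) studied the worst-case coverage of interpolated intervals.

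We borrow three devices. Moran, Snir and Manber (1985) used Ramsey's theorem to make arbitrary procedures behave like rank procedures, and Yu and Chow (1991) made a related reduction in nonparametric estimation. Counting modulo a prime was applied to Boolean functions by Rivest and Vuillemin (1976) and by von zur Gathen and Roche (1997). Our replication argument is a variant of that of Erdős (1964).

**2. Exact limits and the sign test.** Let $(\mathcal X,\mathcal A,\mu)$ be a probability space, and let $\mathcal P$ be the set of distributions absolutely continuous with respect to $\mu$. Throughout we assume that

$$\mathcal F\subseteq\mathcal P\text{ is dense in }\mathcal P\text{ in total variation.}\tag{2.1}$$

When $\mathcal X=\mathbb R^d$ we take $\mu$ equivalent to Lebesgue measure. Then $\mathcal F$ may be the finite normal mixtures, or the distributions with smooth, compactly supported densities.

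A *parameter* is any map $T:\mathcal F\to\mathbb R$. Let $X_1,\dots,X_n$ be independent with distribution $F$, and write $F^n$ for their joint law. An *exact limit of size $n$ and level $\alpha\in(0,1)$* is a measurable symmetric function $L_n:\mathcal X^n\to\mathbb R$ such that

$$F^n\{L_n\le T(F)\}=\alpha\quad\text{for all }F\in\mathcal F.\tag{2.2}$$

Upper limits are covered by changing the sign of $T$.

We call $T$ a *quantile* if there are a number $q\in(0,1)$ and a measurable function $g:\mathcal X\to\mathbb R$, with continuous distribution under $\mu$, such that

$$F\{g\le T(F)\}=q\quad\text{for all }F\in\mathcal F.\tag{2.3}$$

Write $g_{(1)}\le\dots\le g_{(n)}$ for the ordered values of $g(X_1),\dots,g(X_n)$. Under (2.3), the sign-test limit $g_{(k)}$ is exact, with level $P\{\mathrm{Bi}(n,q)\ge k\}$.

THEOREM 2.1. *Assume (2.1) and (2.3), and let $n\ge1$. Every exact limit of size $n$ equals $g_{(k)}$ almost everywhere, for some constant $k\in\{1,\dots,n\}$.*

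Thus no symmetric nonrandomized method of smoothing, interpolation or calibration can produce a new exact level.

**3. Characterization of quantiles.** Our main result is the following.

THEOREM 3.1. *For each $m\ge1$ and $\alpha\in(0,1)$ there is a number $n_0=n_0(m,\alpha)$ with the following property. Assume (2.1), and suppose that $T$ has*

(i) *an exact limit of size $m$ and level $\alpha$, and*

(ii) *an exact limit, of any level, whose size is a prime $n>n_0$.*

*Then $T$ is a quantile, and all its exact limits, of every size, are sign-test limits.*

*Consequently, under (2.1), three statements are equivalent: $T$ has exact limits of infinitely many prime sizes; $T$ has exact limits of every size; $T$ is a quantile.*

Let us see why conditions of this kind are needed. One sample size is not enough, since any symmetric statistic with a continuous distribution is an exact limit for its own $\alpha$-quantile. Symmetry cannot be dropped, since the sign test applied to disjoint pairs is exact for the median of $(X_1+X_2)/2$. Random pairing shows that randomization cannot be allowed either. Finally, (2.1) fails for the class of symmetric distributions, and there the Wilcoxon limits for the centre are exact.

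The theorem applies to a two-sided interval if each of its two error probabilities is constant, as for an equal-tailed interval. It does not treat intervals for which only the sum is constant. We also do not know whether an arbitrary infinite set of sample sizes could replace the primes.

In Theorem 3.1 the level may change with the sample size. If it may not, almost nothing survives.

COROLLARY 3.2. *Assume (2.1), and suppose that $T$ has exact limits of one rational level $\alpha$ for infinitely many prime sizes. Then $\alpha=\frac12$, and (2.3) holds with $q=\frac12$. Exact limits of this level exist only for odd $n$, and equal $g_{((n+1)/2)}$ almost everywhere.*

An exact limit of level $\frac12$ is a median-unbiased estimator. So sample medians are the only symmetric nonrandomized estimators that are median-unbiased, in the sense of (2.2), at all odd sample sizes.

For the next result, write $F_h$ for the distribution of $X+h$.

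COROLLARY 3.3. *Let $\mathcal X=\mathbb R^d$, and let $\mathcal F$ satisfy (2.1) and be closed under translation. Suppose that, for a fixed vector $a$, $T(F_h)=T(F)+a^{\mathsf T}h$ for all $F$ and $h$. If $T$ has exact limits of infinitely many prime sizes, then $a\ne0$ and (2.3) holds with $g(x)=a^{\mathsf T}x+c$ for a constant $c$.*

The case $a=0$ excludes all translation-invariant parameters. These include the usual measures of scale and dependence, and the slopes in least squares and quantile regression. The case $a\neq0$ excludes all location parameters other than shifted quantiles of linear combinations.

**4. Coverage accuracy for a quantile.** Now let $\mathcal X=\mathbb R$, and let $\theta_q=\theta_q(F)$ be a $q$th quantile of $F$. Fix a nominal level $\alpha\in(0,1)$, and let $M$ be $\mathrm{Bi}(n,q)$. With $X_{(0)}=-\infty$ and $X_{(n+1)}=\infty$, the sign-test interval $[X_{(r_1)},X_{(r_2)}]$ has coverage

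$$\pi(r_1,r_2)=P(r_1\le M<r_2),\qquad 0\le r_1\le r_2\le n+1.$$

Define

$$e_n=\min_{r_1\le r_2}|\pi(r_1,r_2)-\alpha|,\qquad e_n'=\min_r|\pi(r,n+1)-\alpha|.$$

THEOREM 4.1. *Assume (2.1). Let $I=[L,U]$, where $L\le U$ are symmetric measurable functions of the sample, possibly infinite. Then*

$$\sup_{F\in\mathcal F}|F^n(\theta_q\in I)-\alpha|\ge e_n .\tag{4.1}$$

*If $U\equiv\infty$, then $e_n$ may be replaced by $e_n'$. Both bounds are attained by sign-test intervals.*

*For fixed $q$ and $\alpha$, $e_n'$ is $O(n^{-1/2})$ but not $o(n^{-1/2})$. On the other hand, $e_n=O(n^{-3/4})$. This order is achieved with coverage at least $\alpha$, by ranks within $O(n^{1/4})$ of the usual equal-tailed ranks.*

The improvement due to smoothing therefore cannot be uniform over a dense class, even one consisting of analytic densities. This does not conflict with the rates of Chen and Hall (1993), which concern a fixed distribution.

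The last part of the theorem does correct a remark in their Section 2, that no choice of ranks gives error of smaller order than $n^{-1/2}$. When both ranks move in the same direction, the two changes in coverage nearly cancel. Shifted acceptance regions were used by Crow (1956), and the calculation resembles that of Bambah and Chowla (1947) for gaps between sums of two squares. We do not determine the exact order of $e_n$.

**5. An example.** Let $T(F)$ be the median of $(X_1+X_2)/2$, the parameter associated with the Hodges–Lehmann estimator. It has an exact limit of size 2. Suppose that it also has an exact limit $L_n$ of prime size $n$.

Consider distributions with masses $p_1,p_2,p_3$ near the points $-2,1,3$. Step 2 in the proof of Theorem 3.1 shows that we may argue as if the event $L_n\le0$ depended only on the three cell counts. Its probability is then a polynomial $\Psi(p)$ with integer coefficients.

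The parameter crosses zero at both

$$p=(2^{-1/2},\,0,\,1-2^{-1/2})\quad\text{and}\quad p'=(1-2^{-1/2},\,2^{-1/2},\,0),$$

so $\Psi(p)=\Psi(p')$. Since $n$ is prime, it divides every multinomial coefficient except those of the pure powers. Of the three cells, only the first gives a negative value of $T$ when it carries all the mass. Hence $\Psi(p)\equiv p_1^n$ modulo $n$.

It follows that $n$ divides $(p_1-p_1')^n=(\sqrt2-1)^n$ in the ring $\mathbb Z[2^{-1/2}]$. But $\sqrt2-1$ is invertible in that ring. So $n$ is invertible too, which forces $n=2$.

In general, the same congruence forces the boundary between $\{T<\theta\}$ and $\{T>\theta\}$ to be a hyperplane $F(B)=q$. That is the null hypothesis of a sign test.

**6. Proofs.** Below, $x_1,x_2,\dots$ are independent with law $\mu$. The phrases "almost every" and "with positive probability" refer to these points. Points are distinguished by their indices, and symmetric functions are evaluated on sets of points.

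If $L_m$ and $L_n$ are exact limits for $T$, with levels $\alpha_m$ and $\alpha_n$, then for every $F\in\mathcal P$ and every real $\theta$,

$$\{F^m(L_m\le\theta)-\alpha_m\}\{F^n(L_n\le\theta)-\alpha_n\}\ge0,\tag{6.1}$$

$$\{F^m(L_m<\theta)-\alpha_m\}\{F^m(L_m\le\theta)-\alpha_m\}\ge0.\tag{6.2}$$

Indeed, for $F\in\mathcal F$ all the factors are nonnegative when $\theta>T(F)$ and nonpositive when $\theta<T(F)$, and both products vanish when $\theta=T(F)$. The inequalities extend to $\mathcal P$ by (2.1).

We use three standard facts.

(a) *Ramsey's theorem, in product form.* Given $K$, $H$ and finitely many subset sizes, there is an $R$ with this property. Take an array with $K$ rows of $R$ points, and colour its subsets of those sizes with a given finite number of colours. Then $H$ points may be retained in each row so that the colour of a subset depends only on how many points it has in each row. See Graham, Rothschild and Spencer (1990), Chapter 5.

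(b) *Rectangles.* For each $\varepsilon>0$, a set of positive measure in a finite product of probability spaces fills more than a proportion $1-\varepsilon$ of some measurable rectangle. This follows by approximating the set by finite disjoint unions of rectangles.

(c) *Polarization.* If a symmetric $m$-linear form equals $\alpha$ at $(p,\dots,p)$ for every $p$ in a convex set, then it equals $\alpha$ at $(p^1,\dots,p^m)$ for all $p^1,\dots,p^m$ in that set. To see this, put $p=\sum\lambda_ip^i$ and compare the coefficient of $\lambda_1\cdots\lambda_m$ with that in $\alpha(\sum\lambda_i)^m$.

Call an array with $K$ rows *homogeneous* for a symmetric set $A\subseteq\mathcal X^s$ if the indicator of $A$ on its $s$-subsets is a function $\phi(y)$ of the row counts $y=(y_1,\dots,y_K)$. We call $\phi$ the *pattern*, and associate with it the polynomial

$$\Psi(p)=\sum_y\phi(y)\,\frac{s!}{y_1!\cdots y_K!}\,p_1^{y_1}\cdots p_K^{y_K}$$

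on the simplex of probability vectors $p$.

LEMMA 6.1. *Suppose that, with positive probability, an array with $K$ rows of length $H$ is homogeneous, with given patterns, for each of finitely many symmetric sets $A\subseteq\mathcal X^s$, where $s\le H$ may depend on $A$. Then there are $G_1,\dots,G_K\in\mathcal P$ such that, for each of these sets and every $p$,*

$$\Big|\Big(\sum_vp_vG_v\Big)^s(A)-\Psi(p)\Big|\le s^2/H .$$

*If the event also requires row $v$ to lie in a set $D_v$, then $G_v$ may be taken to be concentrated on $D_v$.*

PROOF. By (b), the event fills more than a proportion $1-1/(2H)$ of a rectangle $\prod_{v,j}D_{vj}$. Put $G_v=H^{-1}\sum_j\mu(\cdot\mid D_{vj})$. A sample of size $s$ from the mixture uses some label $(v,j)$ twice with probability at most $s(s-1)/(2H)$. Given distinct labels, the indicator of $A$ agrees with the pattern except with probability at most $1/(2H)$. $\square$

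For $u,w\in\mathcal X^m$ and $q\in(0,1)$, let $Z_1,\dots,Z_m$ be independent, with $Z_i=u_i$ with probability $q$ and $Z_i=w_i$ otherwise. Given a symmetric statistic $L$, put

$$\Pi_\theta(u,w)=P\{L(Z_1,\dots,Z_m)\le\theta\}.$$

Let $0<\mu(B)<1$. The statement that $F^m(L\le\theta)=\alpha$ for all $F\in\mathcal P$ with $F(B)=q$ is equivalent to

$$\Pi_\theta(u,w)=\alpha\quad\text{for almost every }(u,w)\in B^m\times(B^c)^m.\tag{6.3}$$

One direction follows by integration. For the other, apply (c) to measures $qG_i+(1-q)G_i'$, with $G_i$ arbitrary on $B$ and $G_i'$ arbitrary on $B^c$.

LEMMA 6.2. *Let $g$ have a continuous distribution under $\mu$, let $L$ be a symmetric statistic of size $m$, and let $q,\alpha\in(0,1)$. Suppose that $F^m(L\le\theta)=\alpha$ whenever $F\in\mathcal P$ and $F(g\le\theta)=q$. Then $L=g_{(k)}$ almost everywhere, where $k$ is determined by $P\{\mathrm{Bi}(m,q)\ge k\}=\alpha$.*

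PROOF. Let $J_g$ be the open interval on which $0<\mu(g\le\theta)<1$. For $\theta<\theta'$ in $J_g$, apply the hypothesis at both points to

$$F=q\,\mu(\cdot\mid g\le\theta)+(1-q)\,\mu(\cdot\mid g>\theta').$$

This gives $F^m(\theta<L\le\theta')=0$. So almost every sample with no $g$-value in $(\theta,\theta']$ has $L\notin(\theta,\theta']$.

Using all rational pairs, we see that $L$ either lies outside $J_g$ or is one of the sample's $g$-values. Hence almost every sample has a rank $r\in\{0,\dots,m+1\}$ such that, for all $\theta\in J_g$,

$$L\le\theta\iff\#\{i:g(x_i)\le\theta\}\ge r.$$

We must show that $r$ is constant.

Fix a sequence $x_1,x_2,\dots$ outside a null set. We may suppose that every $m$-subset has a rank, and that (6.3), with $B=\{g\le\theta\}$, holds for all rational $\theta\in J_g$ and all admissible choices of $2m$ distinct points. We may also suppose that the $g$-values are distinct, and that each of the $m+1$ gaps into which $g(x_1),\dots,g(x_m)$ divide $J_g$ contains infinitely many of them.

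Choose a gap. By (a), it contains the $g$-values of $2m$ auxiliary points with the following property. For each $Y\subseteq\{1,\dots,m\}$, the rank of a set formed from $\{x_i:i\in Y\}$ and $m-|Y|$ auxiliary points depends only on $Y$. Call it $r_Y$. Choose a rational $\theta$ that separates the auxiliary points into $a_1,\dots,a_m$ below and $b_1,\dots,b_m$ above. Let $v_Y$ be the number of $i\in Y$ with $g(x_i)\le\theta$.

With $u=a$ and $w=b$, (6.3) gives $P\{\mathrm{Bi}(m,q)\ge r_\emptyset\}=\alpha$. This determines $k=r_\emptyset$, independently of the sequence and the gap. We prove by induction on $|Y|$ that

$$1\{v_Y+j\ge r_Y\}=1\{v_Y+j\ge k\},\qquad 0\le j\le m-|Y|.\tag{6.4}$$

Start from $u=a$ and $w=b$. For each $i\in Y$, substitute $x_i$ for whichever of $a_i$ and $b_i$ lies on the same side of $\theta$ as $x_i$. Let $N$ be the number of $i$ with $Z_i=u_i$, and let $Y'=\{i\in Y:Z_i=x_i\}$. Since $N$ is $\mathrm{Bi}(m,q)$, (6.3) gives

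$$E\big[1\{N\ge r_{Y'}\}-1\{N\ge k\}\big]=0.$$

By the induction hypothesis, the integrand vanishes unless $Y'=Y$. On the event $Y'=Y$ it has constant sign, and $N-v_Y$ takes each value $0,\dots,m-|Y|$ with positive probability. This proves (6.4).

Finally take $Y=\{1,\dots,m\}$, so that $r_Y$ is the rank of $(x_1,\dots,x_m)$. As the gap varies, $v_Y$ takes all the values $0,\dots,m$. By (6.4), the rank is $k$. $\square$

PROOF OF THEOREM 2.1. The statistic $g(X_1)$ is an exact limit of size 1 and level $q$. Let $L_n$ be exact with level $\alpha$. By (6.1), $F^n(L_n\le\theta)\ge\alpha$ when $F(g\le\theta)>q$, and the reverse inequality holds when $F(g\le\theta)<q$. A distribution with $F(g\le\theta)=q$ is a total variation limit of distributions of each kind. So Lemma 6.2 applies. $\square$

PROOF OF THEOREM 3.1. Write $\beta$ for the level of $L_n$.

*Step 1. The arithmetic argument.* Consider patterns of sizes $m$ and $n$ on $K\le2m+2$ rows, with polynomials $\Psi_m$ and $\Psi_n$. Call them *compatible* if

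$$(\Psi_m-\alpha)(\Psi_n-\beta)\ge0\quad\text{on the simplex.}$$

Let $B$ be the set of rows $v$ such that $\Psi_m=1$ at the vertex $e_v$, and put $p(B)=\sum_{v\in B}p_v$. We choose $n_0\ge m$ so that the following holds.

*If $n>n_0$ is prime, the patterns are compatible, and $B$ and its complement are nonempty, then for some $q\in(0,1)$,*

$$\{\Psi_m(p)-\alpha\}\{p(B)-q\}\ge0\ \text{ for all }p,\qquad \Psi_m(p)=\alpha\ \text{ if }p(B)=q.\tag{6.5}$$

Let $W$ be the intersection of the closures of $\{\Psi_m>\alpha\}$ and $\{\Psi_m<\alpha\}$ in the simplex. Compatibility gives $\Psi_n=\beta$ on $W$. It also shows that $\Psi_n$ and $\Psi_m$ agree at the vertices. As $n$ is prime, therefore,

$$\Psi_n(p)=\sum_{v\in B}p_v^n+nQ(p),$$

where $Q$ has integer coefficients.

Suppose that $W$ contains points $p,p'$ with $\delta=p(B)-p'(B)\ne0$. Let $\Lambda$ be the ring generated by their coordinates and $1/\delta$. Taking $n$th powers is additive modulo $n\Lambda$, so

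$$\delta^n\equiv\Psi_n(p)-\Psi_n(p')=0\pmod{n\Lambda}.$$

Since $\delta$ is invertible in $\Lambda$, so is $n$. By the Appendix, this is true of only finitely many primes.

The points $p,p'$ may be chosen to depend only on $\alpha$ and the pattern of size $m$. There are finitely many such patterns with $K\le2m+2$. Let $n_0$ exceed all the exceptional primes. For primes $n>n_0$, $p(B)$ then has a constant value $q$ on $W$.

The polynomial $\Psi_m-\alpha$ changes sign in the interior of any edge joining $B$ to its complement. Hence $W$ is nonempty and $0<q<1$. The two closures that define $W$ cover the simplex, because a nonzero polynomial is nonzero on a dense set. They are disjoint on the connected set $\{p(B)>q\}$, which contains the vertices in $B$. So $\Psi_m\ge\alpha$ on that set. Similarly $\Psi_m\le\alpha$ on $\{p(B)<q\}$. Now (6.5) follows by continuity.

*Step 2. Passage to arrays.* Fix the prime $n>n_0$. Each incompatible pair of patterns has a point $p$ at which $\Psi_m-\alpha$ and $\Psi_n-\beta$ have strictly opposite signs. There are finitely many such pairs. Choose $H\ge n$ so large that $n^2/H$ is less than all these absolute differences, and less than $\min(\alpha,1-\alpha)$.

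By Lemma 6.1 and (6.1), for each $\theta$ there is probability zero that an array with at most $2m+2$ rows of length $H$ is homogeneous for $\{L_m\le\theta\}$ and $\{L_n\le\theta\}$ with incompatible patterns. By (a), choose $R$ so that any array with at most $2m+2$ rows of length $R$ has a subarray, with rows of length $H$, that is homogeneous for both sets.

Call a set of points a *1-clique at $\theta$* if $L_m\le\theta$ on all its $m$-subsets. Call it a *0-clique* if $L_m>\theta$ on all of them. Step 1 now yields the following statement for each $\theta$.

(6.6) *Consider arrays with at most $2m+2$ rows of length $R$, in which each row is a clique and both kinds occur. Almost every such array has a homogeneous subarray, with rows of length $H$, whose polynomial satisfies (6.5) for some $q$. Here $B$ is the set of rows that are 1-cliques.*

Choose $R'\ge R+m$ so that two rows of length $R'$ always contain a homogeneous pair of rows of length $R$. Call cliques of size $R'$ *large*. Say that a set $D$ *carries* cliques of a given kind and size if, with positive probability, that many points lie in $D$ and form such a clique. By (a), a set of positive measure carries cliques of at least one kind, of any prescribed size.

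*Step 3. Both kinds of clique occur.* We claim:

(6.7) *Every set $D$ of positive measure carries large cliques of both kinds, at all $\theta$ in some nonempty open interval.*

Sample points from $\mu(\cdot\mid D)$. Colour each $2m$-subset by the sign of the difference between the values of $L_m$ on its first $m$ and its last $m$ points, in index order. By (a), with positive probability $2R'$ points have a single colour. Divide them into their first and second halves.

Suppose that the colour is zero. Then $L_m$ is constant on the first half, and equals its value on an independent sample. Almost surely this value is one of the countably many atoms of $L_m$. So for some fixed $\theta$, with positive probability $L_m=\theta$ on all $m$-subsets of $R'$ points. Lemma 6.1 gives an $F$ with $F^m(L_m=\theta)>\max(\alpha,1-\alpha)$. This contradicts (6.2).

The colour is therefore nonzero, and all values on one half are less than all values on the other. With positive probability they are separated by a fixed interval with rational endpoints. This proves (6.7).

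The set of $\theta$ at which $\mathcal X$ carries large cliques of both kinds is an interval, by monotonicity. Let $J$ be its interior. It is nonempty by (6.7).

The statistic $L_m$ has no atom in $J$. For let $\theta\in J$. Lemma 6.1, applied at $\theta$ and at a smaller point of $J$, gives $F_0$ and $F_1$ with

$$F_0^m(L_m\le\theta)<\alpha<F_1^m(L_m<\theta).$$

After mixing with a little of $\mu$, we may take both to be equivalent to $\mu$. At some $F$ on the segment joining them, the average of $F^m(L_m<\theta)$ and $F^m(L_m\le\theta)$ equals $\alpha$. If $\theta$ were an atom these two probabilities would differ, contradicting (6.2).

*Step 4. A single value of $q$.* A *reference pair* at $\theta$ consists of a 1-clique and a 0-clique, each of size $R$, that together are homogeneous for $\{L_m\le\theta\}$. For $\theta\in J$, reference pairs occur with positive probability, by the choice of $R'$.

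Patterns are preserved on passing to subarrays. So if a reference pair is part of an array in (6.6), then $q$ in (6.5) is the unique point at which the pair's polynomial crosses $\alpha$. Applying (6.6) to two independent reference pairs shows that all patterns occurring with positive probability have the same crossing point. Call it $q(\theta)$.

Since $\theta$ is not an atom of $L_m$, a pattern with positive probability at $\theta$ also has positive probability throughout a neighbourhood of $\theta$. Hence $q(\theta)$ is locally constant on $J$, and so is a constant $q$.

*Step 5. Splitting the sample space.* Fix $\theta\in J$. For $c=0,1$, call a set *$c$-rich* if each of its subsets of positive measure carries $c$-cliques of size $R$.

Among countable unions of sets that carry no 1-cliques of size $R$, choose one of largest measure. Call its complement $B_\theta$. By maximality, $B_\theta$ is 1-rich. Any subset of $B_\theta^c$ of positive measure meets one of the constituent sets in positive measure, and so carries 0-cliques. Thus $B_\theta^c$ is 0-rich.

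A coordinate that ranges over a rich set can be replicated. Precisely, let $D$ be $c$-rich, and let $E\subseteq D\times\mathcal X^l$ have positive measure. Then, with positive probability,

$$x_1,\dots,x_R\text{ form a }c\text{-clique and }(x_j,y)\in E\text{ for every }j\le R,\tag{6.8}$$

where $y$ consists of $l$ further points. Indeed, by (b) there are sets $D'\subseteq D$ and $C\subseteq\mathcal X^l$ of positive measure such that the section of $E$ at each point of $D'$ fills more than a proportion $1-1/R$ of $C$. Any $R$ of these sections intersect in positive measure, and $D'$ carries $c$-cliques. Fubini's theorem gives (6.8).

We may apply (6.8) to several coordinates in turn. Each is replaced by a clique, and every choice of one point from each clique, together with the untouched coordinates, lies in $E$. We draw two conclusions.

First, with $L=L_m$,

$$\Pi_\theta(u,w)=\alpha\quad\text{for almost every }(u,w)\in B_\theta^m\times(B_\theta^c)^m.\tag{6.9}$$

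Suppose that the set $E$ where this fails has positive measure. Replicate each $u_i$ to a 1-clique and each $w_i$ to a 0-clique, and adjoin an independent reference pair. We obtain, with positive probability, an array with $2m+2$ rows to which (6.6) applies, with the value of $q$ from Step 4.

Let $p^i$ give mass $q$ to the row of $u_i$ and mass $1-q$ to the row of $w_i$. By (6.5) and (c), the multilinear form of $\Psi_m$ equals $\alpha$ at $(p^1,\dots,p^m)$. By homogeneity, this value is $\Pi_\theta(u,w)$ for any choice of one point from each of the first $2m$ rows of the subarray. But every such choice lies in $E$. This contradiction proves (6.9).

Second,

(6.10) *$B_\theta$ carries no large 0-cliques, and $B_\theta^c$ carries no large 1-cliques.*

Suppose that $B_\theta$ carries large 0-cliques. Then the set $E$ of 0-cliques of size $m+R$ in $B_\theta$ has positive measure. Replicate its first $m$ coordinates to 1-cliques, and use the other $R$ points as a last row. This row is a 0-clique, so (6.6) applies, with some number $q'$.

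Let $p^i$ give mass $q'$ to row $i$ and mass $1-q'$ to the last row. By (c), the multilinear form equals $\alpha$ at $(p^1,\dots,p^m)$. However, each of its terms uses at most one point from each of the first $m$ rows. It therefore corresponds to an $m$-subset of a member of $E$, and is zero. This contradicts $\alpha>0$. The other half of (6.10) follows in the same way from $\alpha<1$.

*Step 6. Construction of $g$.* Let $\theta<\theta'$ lie in $J$. A 0-clique at $\theta'$ is a 0-clique at $\theta$. So, by (6.10), $B_\theta\setminus B_{\theta'}$ carries no large clique of either kind at $\theta'$, and is a null set. Define

$$g(x)=\inf\{\theta\in J\cap\mathbb Q:x\in B_\theta\},$$

with $g(x)=\sup J$ if the set is empty. For each $\theta\in J$, up to null sets,

$$\{g<\theta\}\subseteq B_\theta\subseteq\{g\le\theta\}.$$

Suppose that $D=\{g=\theta_0\}$ has positive measure, for some $\theta_0\in[-\infty,\infty]$. By (6.7), $D$ carries large cliques of both kinds at some $\theta\in J$ other than $\theta_0$. But $D$ lies, up to a null set, in $B_\theta$ or in its complement. This contradicts (6.10).

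Hence $g$ takes values in $J$ almost everywhere, it has a continuous distribution, and $B_\theta=\{g\le\theta\}$ up to a null set. If $F(g\le\theta)=q$, then $\theta\in J$, and (6.9) gives $F^m(L_m\le\theta)=\alpha$.

By Lemma 6.2, $L_m=g_{(k)}$ almost everywhere, where $P\{\mathrm{Bi}(m,q)\ge k\}=\alpha$. Exactness of $L_m$ now says that

$$P\big[\mathrm{Bi}\big(m,F\{g\le T(F)\}\big)\ge k\big]=P\{\mathrm{Bi}(m,q)\ge k\}$$

for all $F\in\mathcal F$. The binomial tail is strictly increasing in the success probability, so (2.3) holds. The remaining assertions follow from Theorem 2.1 and the exactness of sign-test limits. $\square$

PROOF OF COROLLARY 3.2. By Theorem 3.1, $T$ is a quantile, and for infinitely many primes $n$ there is a $k\in\{1,\dots,n\}$ with

$$\sum_{j\ge k}\binom nj q^j(1-q)^{n-j}=\alpha.\tag{6.11}$$

Write $\alpha=a/b$ in lowest terms. Suppose that $q\ne\alpha$, and put $\Lambda=\mathbb Z[q,1/b,1/(q-\alpha)]$. By (6.11), $q^n\equiv\alpha$ modulo $n\Lambda$. By Fermat's theorem, $\alpha^n\equiv\alpha$. So $(q-\alpha)^n\in n\Lambda$, and $n$ is invertible in $\Lambda$. This cannot hold for infinitely many primes. Therefore $q=\alpha$.

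For $n\ge2$ we have $q^n<q<1-(1-q)^n$, so $2\le k\le n-1$. Multiplying (6.11) by $b^n$ shows that $a^2$ divides $ab^{n-1}$, whence $a=1$. The complementary sum shows likewise that $b-a=1$. Thus $q=\alpha=\frac12$. Finally, a $\mathrm{Bi}(n,\frac12)$ tail equals $\frac12$ only when $n$ is odd and $k=(n+1)/2$. $\square$

PROOF OF COROLLARY 3.3. By Theorem 3.1, (2.3) holds for some $g$. For each $h$, equivariance shows that $g(x+h)-a^{\mathsf T}h$ is an exact limit of size 1. By Theorem 2.1 it equals $g(x)$ almost everywhere. So $g(x)-a^{\mathsf T}x$ is almost everywhere unchanged by each translation, and by Fubini's theorem is almost everywhere constant. Since $g$ has a continuous distribution, $a\ne0$. $\square$

PROOF OF THEOREM 4.1. Colour each set of points $z_0<\dots<z_n$ by the set of indices $j$ for which $z_j$ lies in the interval computed from the other $n$ points. By (a), there is a set $S\subseteq\{0,\dots,n\}$ such that, for arbitrarily large $H$, with positive probability all $(n+1)$-subsets of $2H+1$ points have colour $S$.

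Take $2n+1$ of these points, in increasing order. Use those in even positions as the sample, and the others as candidate parameter values. Since $I$ is an interval, $S$ has the form $\{j:r_1\le j<r_2\}$. If $U\equiv\infty$, we may take $r_2=n+1$.

Now condition on the middle one of the $2H+1$ points. By Fubini's theorem we may fix its value $\theta$, which is not an atom of $L$ or $U$, so that the event retains positive probability. The points on either side form two rows that are homogeneous for $\{\theta\in I\}$. Lemma 6.1 gives $G_1$ on $(-\infty,\theta)$ and $G_2$ on $(\theta,\infty)$ such that, under $qG_1+(1-q)G_2$, the probability of covering $\theta$ is within $n^2/H$ of $\pi(r_1,r_2)$.

Mix in an arbitrarily small amount of a normal distribution with $q$th quantile $\theta$. The resulting $F_*$ has $\theta$ as its unique $q$th quantile. If $F\to F_*$ in total variation, then $\theta_q(F)\to\theta$. Since $\theta$ is not an atom of either endpoint, the coverage probabilities converge too. Letting $H\to\infty$, we find that $\pi(r_1,r_2)$ is a limit of coverage probabilities of $I$ over $\mathcal F$. This proves (4.1) and its one-sided version.

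For the rates, put $s^2=nq(1-q)$, and let $\Phi$ and $\varphi$ be the standard normal distribution and density functions. Uniformly in integers $r$, with $x=(r-\frac12-nq)/s$,

$$P(M<r)=\Phi(x)+\frac{1-2q}{6s}(1-x^2)\varphi(x)+O(s^{-2});\tag{6.12}$$

see Uspensky (1937), Chapter VII. In particular,

$$P(M=r)=s^{-1}\varphi\{(r-nq)/s\}+O(s^{-2}),$$

so $e_n'=O(n^{-1/2})$. Suppose that $P(M\ge r)=\alpha+o(n^{-1/2})$. Two consecutive tail probabilities at sample size $n+1$ are

$$P(M\ge r)+qP(M=r-1)\quad\text{and}\quad P(M\ge r)-(1-q)P(M=r).$$

They lie on opposite sides of $\alpha$, at distances of exact order $n^{-1/2}$. So $e_n'$ is not $o(n^{-1/2})$.

Finally, define $z$ by $2\Phi(z)-1=\alpha$. Choose the integer $k=2zs+\eta$ with $1\le\eta<2$, and put $t=r+(k-1)/2-nq$. The correction term in (6.12) is even in $x$. Hence, for $t=O(s^{1/2})$,

$$\pi(r,r+k)=\alpha+\varphi(z)\left(\frac{\eta}{s}-\frac{zt^2}{s^2}\right)+o(s^{-1}).$$

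This exceeds $\alpha$ when $t$ is near 0, and is less than $\alpha$ when $t$ is near $2(s/z)^{1/2}$. In between, increasing $r$ by one changes it by

$$P(M=r+k)-P(M=r)=O\{(1+|t|)s^{-2}\}=O(s^{-3/2}).$$

The last $r$ in this range with $\pi(r,r+k)\ge\alpha$ therefore gives error $O(n^{-3/4})$, and it has $t=O(n^{1/4})$. $\square$

## APPENDIX

**Invertible primes.** We show that only finitely many primes are invertible in a finitely generated subring $\Lambda$ of $\mathbb R$.

The $\mathbb Q$-algebra generated by $\Lambda$ is finitely generated. By the Nullstellensatz, its quotient by a maximal ideal is a finite extension of $\mathbb Q$. Choose a positive integer $D$ such that $D$ times the image of each generator of $\Lambda$ is an algebraic integer. Then the image of any element of $\Lambda$ becomes an algebraic integer after multiplication by a power of $D$.

If $1/n\in\Lambda$, it follows that $D^j/n$ is an algebraic integer for some $j$. Being rational, it is an integer. So a prime $n$ that is invertible in $\Lambda$ divides $D$.

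## REFERENCES

BAHADUR, R. R. and SAVAGE, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115–1122.

BAMBAH, R. P. and CHOWLA, S. (1947). On numbers which can be expressed as a sum of two squares. *Proc. Nat. Inst. Sci. India* **13** 101–103.

BELL, C. B. (1960). On the structure of distribution-free statistics. *Ann. Math. Statist.* **31** 703–709.

BERAN, R. and HALL, P. (1993). Interpolated nonparametric prediction intervals and confidence intervals. *J. Roy. Statist. Soc. Ser. B* **55** 643–652.

BIRNBAUM, Z. W. and RUBIN, H. (1954). On distribution-free statistics. *Ann. Math. Statist.* **25** 593–598.

CHEN, S. X. and HALL, P. (1993). Smoothed empirical likelihood confidence intervals for quantiles. *Ann. Statist.* **21** 1166–1181.

CROW, E. L. (1956). Confidence intervals for a proportion. *Biometrika* **43** 423–435.

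ERDŐS, P. (1964). On extremal problems of graphs and generalized graphs. *Israel J. Math.* **2** 183–190.

FREY, J. and ZHANG, Y. (2017). What do interpolated nonparametric confidence intervals for population quantiles guarantee? *Amer. Statist.* **71** 305–309.

GOLDMAN, M. and KAPLAN, D. M. (2017). Fractional order statistic approximation for nonparametric conditional quantile inference. *J. Econometrics* **196** 331–346.

GRAHAM, R. L., ROTHSCHILD, B. L. and SPENCER, J. H. (1990). *Ramsey Theory*, 2nd ed. Wiley, New York.

HO, Y. H. S. and LEE, S. M. S. (2005). Iterated smoothed bootstrap confidence intervals for population quantiles. *Ann. Statist.* **33** 437–462.

MORAN, S., SNIR, M. and MANBER, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *J. Assoc. Comput. Mach.* **32** 938–949.

PAUL, M. and KUCHIBHOTLA, A. K. (2024). Inference for median and a generalization of HulC. arXiv:2403.06357.

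RIVEST, R. L. and VUILLEMIN, J. (1976). On recognizing graph properties from adjacency matrices. *Theoret. Comput. Sci.* **3** 371–384.

ROBBINS, H. (1944). On distribution-free tolerance limits in random sampling. *Ann. Math. Statist.* **15** 214–216.

THOMPSON, W. R. (1936). On confidence ranges for the median and other expectation distributions for populations of unknown distribution form. *Ann. Math. Statist.* **7** 122–128.

USPENSKY, J. V. (1937). *Introduction to Mathematical Probability.* McGraw-Hill, New York.

VON ZUR GATHEN, J. and ROCHE, J. R. (1997). Polynomials with two values. *Combinatorica* **17** 345–362.

YU, Q. and CHOW, M. (1991). Minimaxity of the empirical distribution function in invariant estimation. *Ann. Statist.* **19** 935–951.

ZIELIŃSKI, R. and ZIELIŃSKI, W. (2005). Best exact nonparametric confidence intervals for quantiles. *Statistics* **39** 67–71.
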